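\documentclass[10pt,reqno]{article}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\numberwithin{equation}{section}
\allowdisplaybreaks
\newcommand{\OO}{\mathcal O}
\newcommand{\HH}{\mathcal H}
\newcommand{\NN}{\mathcal N}
\newcommand{\TT}{\mathbb T}
\newcommand{\dv}{\operatorname{div}}
\newcommand{\av}[1]{\langle #1\rangle}

\begin{document}

\title{Global open-loop stabilization of layered two-phase channel flows by streamwise wall motion}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the nonlinear Cahn--Hilliard--Navier--Stokes system with the quartic potential in a three-dimensional periodic channel. The only control is the streamwise velocity on the two walls. Take a Poiseuille flow carrying a nonconstant layered equilibrium of zero chemical potential, with any number of interfaces. We prove that every state in $H^1\times H^2$ which satisfies the boundary conditions, and whose concentration has mean zero and is not identically zero, can be steered onto the stable manifold of this flow. The control is smooth and open-loop, it stops after a finite time, and the solution is global and converges exponentially. There is no restriction on the Reynolds number or on the spectrum. The main step is a small-time result: wall motion produces, approximately, any velocity together with any concentration majorized by the initial one.
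\end{abstract}

\section{Presentation of the model and the main results}

We ask how far a binary mixture in a channel can be steered by moving the walls in the direction of the stream. Let $\TT=\mathbb R/2\pi\mathbb Z$, $\OO=\TT^2\times(0,1)$ and $\Gamma=\partial\OO$. Points are written $(x,y)$, with $x=(x_1,x_2)$. The vectors $e_1,e_2,e_3$ are the streamwise, spanwise and wall-normal directions, and $u_h=(u_1,u_2)$. The mixture obeys model H (see \cite{HH,Boyer}):
\begin{equation}\label{sys}
\left\{\begin{array}{l}
u_t-\nu\Delta u+u\cdot\nabla u+\nabla p=-\varepsilon\kappa\Delta\varphi\nabla\varphi+Ge_1,\qquad \dv u=0,\\
\varphi_t+u\cdot\nabla\varphi=\rho_0\Delta\big(-\varepsilon\Delta\varphi+\alpha F'(\varphi)\big),
\end{array}\right.
\end{equation}
with the boundary and initial conditions
\begin{equation}\label{bc}
u=g\,e_1,\quad \varphi_y=(\Delta\varphi)_y=0\ \text{ on }\Gamma,\qquad (u,\varphi)(0)=(u_o,\varphi_o).
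\end{equation}
Here $u$ is the velocity, $p$ the periodic pressure, $\varphi$ the concentration, and $F(\varphi)=\frac14(\varphi^2-1)^2$. The constants $\nu,\varepsilon,\kappa,\rho_0,\alpha>0$ and the driving pressure gradient $G\in\mathbb R$ are arbitrary. The scalar function $g$ is the control. Nothing crosses the walls, and the mean of $\varphi$ is conserved.

This control problem was introduced by Munteanu \cite{Mun}. He treats, under spectral hypotheses, a linear system in which $F''$ of the target profile is replaced by its mean and the profile by its antisymmetric part. Krstic and Munteanu \cite{KM} stabilize the true linearization in two dimensions with four wall inputs, two of which act on $\varphi$. For the nonlinear system on the three-dimensional torus, approximate controllability is proved in \cite{HMW}, with distributed controls in both equations. Layering by a prescribed flow, without capillary feedback, is studied in \cite{FF}. For a single fluid, global controllability with no-slip walls was recently obtained in \cite{HLZ,LLWZ}, and with one tangential component in \cite{HLZZ}. These last results do not cover a concentration which has no actuator of its own and which acts back on the flow.

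The targets are the steady states $X_*=(Ue_1,\varphi_*)$, where $U(y)=\frac{G}{2\nu}y(1-y)$ and $\varphi_*=\varphi_*(y)$ solves
\begin{equation}\label{eq}
-\varepsilon\varphi_*''+\alpha(\varphi_*^3-\varphi_*)=\mu_*,\qquad \varphi_*'(0)=\varphi_*'(1)=0,
\end{equation}
for a constant $\mu_*$. The targets of \cite{Mun} are nonconstant solutions with $\mu_*=0$. All such solutions have mean zero. We set
\begin{gather*}
V=\{u\in H^1_0(\OO)^3:\dv u=0\},\qquad H^2_N=\{\varphi\in H^2(\OO):\varphi_y|_\Gamma=0\},\\
\mathbf X=V\times H^2_N,\qquad \HH^2=\{\varphi\in H^2(\OO):\nabla\varphi|_\Gamma=0\}.
\end{gather*}
Solutions are always strong, that is, in $C(H^1\times H^2)\cap L^2(H^2\times H^4)$. For data in $\mathbf X$ and $g\in C_c^\infty((0,T)\times\Gamma)$, the usual semilinear theory gives a unique maximal solution. It is smooth for $t>0$ and depends continuously on the data and on $g$.

For bounded functions we write $\psi\prec\varphi$, and say that $\psi$ is \emph{majorized} by $\varphi$, if $\int_\OO j(\psi)\le\int_\OO j(\varphi)$ for every convex $j:\mathbb R\to\mathbb R$. Equivalently \cite{Ryff}, $\psi=D\varphi$ for a doubly stochastic operator $D$, that is, a positive operator preserving constants and integrals. Rearrangements of $\varphi$ and their averages are examples.

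\begin{theorem}\label{t1}
Let $\varphi_*$ solve \eqref{eq}, let $(u_o,\varphi_o)\in\mathbf X$, and suppose that $\varphi_o$ is nonconstant and has the same mean $m$ as $\varphi_*$. Assume one of the following:
\begin{itemize}
\item[(i)] $\mu_*=0$ and $\varphi_*$ is nonconstant;
\item[(ii)] $\varphi_*\prec m+(1-\delta)(\varphi_o-m)$ for some $\delta\in(0,1)$, which always holds if $\varphi_*\equiv m$.
\end{itemize}
Then there are $T,\eta,C>0$ and $g\in C_c^\infty((0,T)\times\Gamma)$ such that the solution of \eqref{sys}--\eqref{bc} is global and
\[
\|u(t)-Ue_1\|_{H^1}+\|\varphi(t)-\varphi_*\|_{H^2}\le Ce^{-\eta t},\qquad t\ge0.
\]
In case (ii), $T$ and $\eta$ can be prescribed arbitrarily.
\end{theorem}

\begin{theorem}\label{t2}
Let $(u_o,\varphi_o)\in\mathbf X$ and $\delta>0$. Let $s\mapsto(u_s,\varphi_s)$ be a continuous map from a compact metric space $S$ to $V\times\HH^2$, with $\varphi_s\prec\varphi_o$ for all $s$. Then there are $T\in(0,\delta)$ and controls $g_s\in C_c^\infty((0,T)\times\Gamma)$, continuous in $s$, whose solutions exist on $[0,T]$ and satisfy
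\[
\|u(T)-u_s\|_{H^1}+\|\varphi(T)-\varphi_s\|_{H^2}<\delta .
\]
\end{theorem}

Any $\psi\prec\varphi_o$ is an $L^2$ limit of elements of $\HH^2$ majorized by $\varphi_o$: average it over thin strips along the walls, reflect evenly and mollify. So every such $\psi$ can be approached in $L^2$ in arbitrarily short time. For example, two layers can be exchanged, or mixed, to any accuracy.

Theorem \ref{t1} includes cases in which the linearized system is not stabilizable. Indeed, the $x$-average of the linearized concentration does not see the control, and it is unstable when $\varphi_*$ is not monotone \cite{CGS}. The hypothesis that $\varphi_o$ is nonconstant cannot be dropped in (i), because for every control
\[
\tfrac12\tfrac{d}{dt}\|\varphi\|_{L^2}^2\le-\rho_0\varepsilon\|\Delta\varphi\|_{L^2}^2+\rho_0\alpha\|\nabla\varphi\|_{L^2}^2\le\tfrac{\rho_0\alpha^2}{4\varepsilon}\|\varphi\|_{L^2}^2 .
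\]
This also shows that the time needed to come near $\varphi_*$ is not uniform in $\varphi_o$. Our controls are open-loop and may be very large. We claim neither a bound on their cost nor Lyapunov stability.

The approach is the following. Fast oscillations of a potential flow create a Stokes drift, which transports both the vorticity and the concentration, and such drifts approximate every solenoidal field with zero net wall-normal flux. With the drift as control, the total transport velocity can be prescribed. The concentration then becomes passive and the momentum equation becomes linear. The potential flows cross the walls, so the fluid must be returned through thin wall layers, which disturb $\varphi$. We remove this disturbance by adding a large wall flux in an irrational direction, which makes $\varphi$ constant on each wall. Finally, the layers are generated by streamwise wall motion.

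Several ingredients come from elsewhere. The drift equation is that of Craik and Leibovich \cite{CL}, written in the impulse variable of \cite{Os}. Potential flows were used for control in \cite{Coron,GH}. Averaging to Lie brackets is classical \cite{KJ}, and the density proof uses exponentials in the manner of Calder\'on \cite{Cal}. For a single fluid, the production of a normal velocity by successive tangential layers and the use of a cubic interaction of two harmonics appear in \cite[Section 4]{HLZZ}. Lemma \ref{layers} is a version of that idea with the uniform bounds, of Hopf's type \cite{Hopf}, which the concentration equation requires. The degree argument of Section 3 is of the kind used in \cite{Sh}.

\section{Relaxation of the system and small-time controllability}

We write $\|\cdot\|_p$ for $L^p$ norms, $(\cdot,\cdot)$ for the $L^2$ product, $\gamma$ for the trace on $\Gamma$ and $\mathbf n$ for the outward normal. All time intervals in this section have length at most one. Put
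\[
d=\rho_0\varepsilon,\qquad N(\varphi)=\rho_0\alpha\Delta F'(\varphi),\qquad \NN(u)=u_t-\nu\Delta u+u\cdot\nabla u .
\]
If $v\in H^1(\OO)$ is solenoidal with zero net flux through each wall, let $q[v]=\nabla_x\Delta_x^{-1}(v\cdot\mathbf n)$ on $\Gamma$. Then $\dv_xq[v]=v\cdot\mathbf n$, and $\|q[v]\|_\infty\le C\|v\|_{H^1}$ since $H^{3/2}(\TT^2)\subset L^\infty$.

Every nonlinear passage to the limit below rests on the following observation.

\begin{lemma}\label{vol}
Let $E$ be a Banach space and let $\Phi_n$ be maps of $C([0,T];E)$ into itself such that, on each ball and uniformly in $n$,
\begin{equation}\label{V}
\|\Phi_nX(t)-\Phi_nX'(t)\|^{10}\le C\int_0^t\|X-X'\|^{10}\,d\sigma .
\end{equation}
If $\Phi_nX\to X$ for some $X$, then for large $n$ the map $\Phi_n$ has a unique fixed point, and these fixed points tend to $X$.
\end{lemma}
\begin{proof}
For large $L$, in the norm $\sup_te^{-Lt}\|\cdot\|$, each $\Phi_n$ is a $\frac12$-contraction on the ball of radius $e^{-LT}$ about $X$. It preserves this ball for large $n$. Uniqueness follows from Gronwall's lemma.
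\end{proof}

Fix $\omega=(1,\sqrt2)$. For $0\le\Lambda<\infty$, let $A_\Lambda$ be the operator of the form
\[
d(\Delta\varphi,\Delta\chi)+\Lambda\int_\Gamma(\omega\cdot\nabla_x\varphi)\chi\qquad\text{on }H_N^2 .
\]
Let $A=A_\infty$ be the operator of the form $d(\Delta\varphi,\Delta\chi)$ on $\HH^2$, and let $\HH^r=D((1+A)^{r/4})$, with norm $|\cdot|_r$. By interpolation, $H_0^1\subset\HH^1$ and $\HH^r\subset H^r$ for $0\le r\le2$. The operator $A$ acts as $A_0$ on functions of $y$, and as the clamped bilaplacian on functions with zero $x$-average. In particular $e^{-tA}$ is bounded on $L^6$, by \cite{Ag}.

\begin{lemma}\label{lin}
Uniformly in $\Lambda\in[0,\infty]$ and $0<t\le1$,
\[
\|e^{-tA_\Lambda}\|_{L^2\to H^2}\le Ct^{-1/2},\qquad \|e^{-tA_\Lambda}\gamma^*\|_{L^2(\Gamma)\to H^2}\le Ct^{-5/8}.
\]
For $f\in L^2$ we have $e^{-tA_\Lambda}f\to e^{-tA}f$ in $H^2$ as $\Lambda\to\infty$, locally uniformly in $t>0$. If $\varphi^0\in D(A_0)$ is smooth and $z$ is $z_\Lambda=e^{-tA_\Lambda}\varphi^0$ or one of its $x$-derivatives, then, uniformly in $\Lambda$,
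\begin{equation}\label{init}
\|z\|_\infty+t^{1/8}\|z_y\|_2+t^{1/4}\|z_y\|_\infty+t^{3/8}\|z_{yy}\|_2\le C .
\end{equation}
\end{lemma}
\begin{proof}
We work on a Fourier mode $k\in\mathbb Z^2$. There $A_0$ has eigenvalues $d(j^2\pi^2+|k|^2)^2$ and eigenfunctions $\cos j\pi y$. Put $R=(\lambda+A_0)^{-1}$ and $\beta=\Lambda\omega\cdot k$, and let $\mathsf m$ be the $2\times2$ matrix $\gamma R\gamma^*$. Then
\begin{equation}\label{res}
(\lambda+A_\Lambda)^{-1}=R-R\gamma^*\big(\mathsf m+(i\beta)^{-1}\big)^{-1}\gamma R .
\end{equation}
The last term is absent if $k=0$ or $\Lambda=0$. If $\Lambda=\infty$ and $k\ne0$, we read $(i\beta)^{-1}=0$.

Let $\varrho=|\lambda|^{1/4}+|k|$. For $|\arg(\lambda-1)|\le3\pi/4$ and $r=0,1,2$, the cosine expansion gives
\begin{gather*}
\|R\|_{L^2\to H^r}\le C\varrho^{r-4},\qquad \|R\gamma^*\|_{\mathbb C^2\to H^r}\le C\varrho^{r-7/2},\\
\|\gamma R\|\le C\varrho^{-7/2},\qquad |\mathsf m|+|\lambda\partial_\lambda\mathsf m|\le C\varrho^{-3}.
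\end{gather*}
For $\Re\lambda\ge1$, every term in the expansion of $\Re(\mathsf m\xi\cdot\bar\xi)$ is nonnegative. The terms with $j$ comparable to $\varrho$, of both parities, give $\Re(\mathsf m\xi\cdot\bar\xi)\ge c\varrho^{-3}|\xi|^2$. By the bound on $\partial_\lambda\mathsf m$, this persists in a fixed sector $|\arg(\lambda-1)|\le\pi/2+c'$. As $(i\beta)^{-1}$ is imaginary, the inverse matrix in \eqref{res} is $O(\varrho^3)$ in that sector, uniformly in $\beta$. Contour integration gives the two semigroup bounds. The convergence follows by dominated convergence, since $\omega\cdot k\ne0$ for $k\neq0$.

Finally, $e^{-tA_0}\varphi^0$ and its $x$-derivatives are bounded in $H^4$, and $|\gamma R\varphi^0_k|\le C|\lambda|^{-1}\|\varphi^0_k\|_{H^1}$. So the last term of \eqref{res}, applied to $\varphi^0$, is $O(|\lambda|^{r/4-9/8})$ in $H^r$, with rapid decay in $k$. It contributes $O(t^{1/8-r/4})$ to $\|z\|_{H^r}$. Interpolation in $y$ gives the supremum bounds.
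\end{proof}

We regard $\OO$ as one half of the torus $\mathcal T=\TT^2\times(\mathbb R/2\mathbb Z)$. Let $\mathcal D$ be the space of smooth solenoidal fields on $\mathcal T$ whose third component has mean zero. Let $\mathcal D^1$ be its closure in $H^1$, and $P$ the orthogonal projection onto its closure in $L^2$. Let $L_vM=v\cdot\nabla M+\sum_jM_j\nabla v_j$ be the Lie derivative of $M$ as a one-form. Set
\[
\mathcal K(\varphi)=-\varepsilon\kappa\big(\Delta\varphi\nabla\varphi-\tfrac12\nabla(\varphi_y^2)\big)
=-\varepsilon\kappa\big(\Delta\varphi\nabla_x\varphi-\varphi_y\nabla_x\varphi_y,\ \varphi_y\Delta_x\varphi\big),
\]
extended by zero outside $\OO$. The \emph{relaxed system} is
\begin{equation}\label{rel}
\left\{\begin{array}{ll}
M_t-\nu\Delta M+L_vM=\mathcal K(\varphi)+Ge_1+f,\qquad v=b+PM,&\text{in }\mathcal T,\\
\varphi_t+A_\Lambda\varphi+v\cdot\nabla\varphi+\gamma^*(q[v]\cdot\nabla_x\varphi)=N(\varphi)&\text{in }\OO.
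\end{array}\right.
\end{equation}
Its controls are the drift $b\in L^\infty(\mathcal D^1)$ and a smooth force $f$ supported outside $\overline\OO$. For $\Lambda=\infty$ the boundary term vanishes.

Let $\mathcal P$ consist of the fields of $\mathcal D$ which are gradients in $\OO$ of functions periodic in $x$. If $b(t)\in\mathcal P$, then $v-M$ is such a gradient. Since $L_v\nabla h=\nabla(v\cdot\nabla h)$ and $L_vv=v\cdot\nabla v+\frac12\nabla|v|^2$, we then have
\begin{equation}\label{mom}
\NN(v)+\varepsilon\kappa\dv(\nabla\varphi\otimes\nabla\varphi)=Ge_1\quad\text{in }V'.
\end{equation}
Jumps of $b$ in time do not affect this identity, because gradients annihilate $V$.

We solve \eqref{rel} by variation of constants for $(M,\psi)\in C(H^1\times H^2_N)$, where $\varphi=z_\Lambda+\psi$ and $z_\Lambda$ is as in Lemma \ref{lin}. On bounded sets, the following terms are bounded and Lipschitz:
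\begin{itemize}
\item $L_vM$ and $\mathcal K(\psi)$ in $L^{3/2}$, and $q[v]\cdot\nabla_x\varphi$ in $L^2(\Gamma)$, with constant $C$;
\item $N(\varphi)$, $v\cdot\nabla\varphi$ and $\mathcal K(\varphi)-\mathcal K(\psi)$ in $L^2$, with constant $Ct^{-3/8}$.
\end{itemize}
For $N$ this follows from \eqref{init} and $\|fh\|_{H^2}\le C(\|f\|_\infty\|h\|_{H^2}+\|f\|_{H^2}\|h\|_\infty)$. For $\mathcal K$, note that it contains no product $\varphi_y\varphi_{yy}$, that $\nabla^2z_\Lambda=O(t^{-3/8})$ in $L_y^2L_x^\infty$, and that $\nabla\psi$ is bounded in $L_y^\infty L^2_x$. The heat semigroup has norm $O(t^{-3/4})$ from $L^{3/2}$ to $H^1$. So the integral equations have kernels bounded by
\[
C(t-\sigma)^{-3/4}+C(t-\sigma)^{-1/2}\sigma^{-3/8},
\]
whose norm in $L^{10/9}(0,t)$ is $O(t^{1/40})$. This gives local existence, and \eqref{V} uniformly in $\Lambda$. For $\Lambda=\infty$ and a datum in $\HH^2$, the same holds directly for $(M,\varphi)\in C(H^1\times\HH^2)$.

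\medskip
\noindent\textit{\textbf{Proof of Theorem \ref{t2}.}} We control \eqref{rel} with $\Lambda=\infty$ and an arbitrary drift, and then return to \eqref{sys} by three approximations. All objects will be continuous in $s$, and all times and large parameters will be independent of $s$. This is possible because each limit below is uniform on compact sets of data; in particular, Lemma \ref{vol} may be applied in $C(S;E)$.

\medskip
\noindent\textbf{1. Control with an arbitrary drift.} By a \emph{stirring map} we mean the time-one map of a smooth, time-dependent, compactly supported solenoidal field. Stirring maps form a group. We use the following result \cite{BG}: on a box of dimension at least two, the operators of composition with stirring maps are dense in the doubly stochastic operators, for the weak operator topology of $L^2$.

\begin{lemma}\label{stir}
There are stirring maps $X_s$ of $\OO$, generated by fields continuous in $s$, for which $\sup_s\|\varphi_o\circ X_s-\varphi_s\|_{(H^1)'}$ is arbitrarily small.
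\end{lemma}
\begin{proof}
Let $Q$ be the cross-section of $\OO$ in the variables $(x_1,y)$, and let $\pi:\OO\to Q$ be the projection. Let $\iota:Q\to\OO$ be an isomorphism of the normalized measure spaces. Then $Jf=f\circ\iota\circ\pi$ and $J^*$ are doubly stochastic, and $J^*J=I$. Choose a stirring map $X''$ such that $(J\varphi_s)\circ X''$ is weakly close to $\varphi_s$ for all $s$.

Next approximate $\varphi_s$ in $L^2$ by $\sum_i\theta_i(s)\varphi_{s_i}$, with a finite partition of unity. Choose flows $Z_i^t$ of $Q$ such that $\varphi_o\circ\iota\circ Z_i^1$ is weakly close to $\varphi_{s_i}\circ\iota$. Let $c_i(s,\cdot)$ be the mollified indicators of consecutive arcs of $\TT$ of lengths $2\pi\theta_i(s)$. For $n\in\mathbb N$, let $Y_s$ act in each plane $x_2=\text{const}$ as the composition of the maps $Z_i^{c_i(s,nx_2)}$. It is a stirring map of $\OO$. As $n\to\infty$, $(J\varphi_o)\circ Y_s$ tends weakly to its average in $x_2$, which can be made as weakly close to $J\varphi_s$ as we wish.

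Finally, with $X''$ and $Y_s$ fixed, choose $X'$ with $\varphi_o\circ X'$ sufficiently weakly close to $J\varphi_o$. Take $X_s=X'\circ Y_s\circ X''$.
\end{proof}

Let $\delta'>0$; it will be fixed in part 3, in terms of $\delta$ and the targets only. First let \eqref{sys} run with $g=0$ on a short interval, which we label $[-t_0,0]$. It reaches a smooth state $(u^0,\varphi^0)$. Let $M(0)$ be the extension of $u^0$ by zero. We shall construct a solution of \eqref{rel} with $\Lambda=\infty$, on an arbitrarily short interval $[0,t_3]$, such that
\begin{equation}\label{goal}
\|PM(t_3)-u_s\|_{H^1(\OO)}+\|\varphi(t_3)-\varphi_s\|_{H^2}<\delta' .
\end{equation}

\noindent\textbf{Step I.} Choose $h>0$ so small that the solutions of $\varphi_t+A\varphi=N(\varphi)$ issued from $\varphi_s$ stay within $\delta'/4$ of $\varphi_s$, in $H^2$, on $[0,h]$. Suppose that $\varphi^n\in\HH^2$ is bounded in $L^6$ and tends weakly to some $\varphi_s$. We claim that the solution issued from $\varphi^n$ exists on $[0,h]$ for large $n$, and converges in $H^2$ at time $h$ to the one issued from $\varphi_s$.

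Indeed, $e^{-tA}\varphi^n$ is bounded in $L^6$ and converges there for $t>0$. For $\chi\in\HH^2$ we have $(N(\varphi),\chi)=\rho_0\alpha(F'(\varphi),\Delta\chi)$, so $N$ is locally Lipschitz from $L^6$ to $\HH^{-2}$. Also $e^{-tA}$ has norm $O(t^{-3/4})$ from $\HH^{-2}$ to $\HH^1\subset L^6$. Hence Lemma \ref{vol} applies to $\varphi-e^{-tA}\varphi^n$ in $C(L^6)$. For positive times, the integral equation now bounds $\varphi$ in $\HH^{7/4}$, hence $N(\varphi)$ in $\HH^{-1}$, hence $\varphi$ in $\HH^{5/2}$. The claim follows by compactness.

Consequently there is $\delta''>0$ with the following property. Every datum in $\HH^2$, of $L^6$ norm at most $\|\varphi_o\|_6+1$ and within $\delta''$ of $\varphi_s$ in $(H^1)'$, evolves in time $h$ to within $\delta'/2$ of $\varphi_s$ in $H^2$.

\noindent\textbf{Step II.} Take $X_s$ from Lemma \ref{stir}, with error less than $\delta''/2$, and let the field $a_s$ generate $X_s^{-1}$. On a short interval $[0,t_1]$, solve \eqref{rel} with $b=f=0$. Then $\varphi(t_1)\in\HH^2$. By \eqref{init} and continuity in $L^2$, it is as close as we wish to $\varphi_o$ in $L^6$ if $t_0$, and then $t_1$, are small.

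On $[t_1,t_2]$, with $t_2=t_1+h'$, prescribe $v(t)=a_s((t-t_1)/h')/h'$ and solve the second equation of \eqref{rel}. Since $v$ is solenoidal and compactly supported, multiplication by $\varphi+A\varphi$ gives
\[
\tfrac d{dt}|\varphi|_2^2\le C|\varphi|_2^2/h'+C(1+|\varphi|_2)^6 .
\]
So the solution exists, and is bounded in $H^2$, as $h'\to0$. In the rescaled time its limit solves the transport equation, and therefore $\varphi(t_2)\to\varphi(t_1)\circ X_s$ in $L^6$. On $[t_2,t_3]$, with $t_3=t_2+h$, prescribe $v=0$. Step I gives $\|\varphi(t_3)-\varphi_s\|_{H^2}<\delta'/2$.

\noindent\textbf{Step III.} Since $v$ and $\varphi$ are now known on $[t_1,t_3]$, the first equation of \eqref{rel} is linear in $M$ there. On $[t_2,t_3]$ it is the heat equation with a control outside $\overline\OO$. This equation is approximately controllable in $H^1(\mathcal T)$, by duality and the spatial analyticity of caloric functions. Choose $f$ so that $M(t_3)$ is close to the extension of $u_s$ by zero; a partition of unity makes $f$ continuous in $s$. Then \emph{define} $b=v-PM$ on $[t_1,t_3]$. This drift is piecewise continuous with values in $\mathcal D^1$, and \eqref{rel} and \eqref{goal} hold.

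\medskip
\noindent\textbf{2. Replacement of the drift by a potential flow.} Write $[a,a']=a\cdot\nabla a'-a'\cdot\nabla a$.

\begin{lemma}\label{dense}
The fields $a_0+\sum_{j=1}^n[a_j,a_j']$, with $a_j,a_j'\in\mathcal P$, are dense in $\mathcal D^1$.
\end{lemma}
\begin{proof}
We complexify and fix a mode $k$. For $k\neq0$, a solenoidal field in this mode is determined by two free functions of $y$, namely $u_3\in H^2$ and $u_h\cdot k^\perp\in H^1$. For $k=0$ it is determined by $u_h\in H^1$. So such fields extend boundedly from $\OO$ to $\mathcal T$. As $\mathcal P$ contains all the fields of $\mathcal D$ which vanish in $\OO$, it suffices to prove density on $\OO$.

For $l,l'\in\mathbb Z^2\setminus\{0\}$, let $\zeta=(il,\pm|l|)$ and $\zeta'=(il',\pm|l'|)$. With $z=(x,y)$, the fields $\zeta e^{\zeta\cdot z}$ and $\zeta'e^{\zeta'\cdot z}$ extend to elements of $\mathcal P$. Their bracket is
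\[
(\zeta\cdot\zeta')(\zeta'-\zeta)e^{(\zeta+\zeta')\cdot z}.
\]
Taking $l=-l'=je_i$ and both signs positive, we obtain $e^{2jy}e_i$ for $i=1,2$ and $j\ge1$. By the Weierstrass theorem this settles the mode $k=0$.

For $k\ne0$ take $\zeta=(il,|l|)$ and $\zeta'=(i(k-l),-|k-l|)$. Let $l\to\infty$ with $l/|l|\to\ell$, a unit vector not parallel to $k$. Then $\zeta+\zeta'\to(ik,k\cdot\ell)$ and $2\zeta\cdot\zeta'\to(k\cdot\ell)^2-|k|^2\ne0$. So the closed span of the brackets contains $(i\ell,1)e^{ik\cdot x+(k\cdot\ell)y}$. Each $\sigma\in(-|k|,|k|)$ equals $k\cdot\ell$ for two unit vectors $\ell$. The difference and the sum of the two fields give
\[
(k^\perp,0)e^{ik\cdot x+\sigma y}\quad\text{and}\quad(i\sigma k/|k|^2,1)e^{ik\cdot x+\sigma y}.
\]
The functions $e^{\sigma y}$ span a dense subspace of $H^2(0,1)$, and the lemma follows.
\end{proof}

Given $c=\sum_j[a_j,a_j']$ as in Lemma \ref{dense}, put
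\[
\vartheta(r)=\sum_j(\pi j)^{-1/2}(a_j\cos2\pi jr+a_j'\sin2\pi jr),\qquad b_\tau(t)=\tau^{-1/2}\dot\vartheta(t/\tau)\in\mathcal P .
\]
The mean of $\frac12[\vartheta,\dot\vartheta]$ over a period is $c$.

\begin{lemma}\label{aver}
Consider the evolution operators, from time $t'$ to time $t$, of
\[
M_t-\nu\Delta M+L_{b_\tau}M=0\qquad\text{and}\qquad\varphi_t+A\varphi+b_\tau\cdot\nabla\varphi=0 .
\]
Uniformly in small $\tau$, the first is bounded on $H^1$ and is $O((t-t')^{-3/4})$ from $L^{3/2}$ to $H^1$. The second is bounded on $\HH^2$ and is $O((t-t')^{-1/2})$ from $L^2$ to $\HH^2$. As $\tau\to0$ they converge strongly on $H^1$ and $\HH^2$, uniformly in $t$, to the operators with $c$ in place of $b_\tau$.
\end{lemma}
\begin{proof}
Let $Y(t)$ be the time-one map of the autonomous field $\eta=\tau^{1/2}\vartheta(t/\tau)$, with $t$ frozen. From $Y=\mathrm{id}+\eta+\frac12\eta\cdot\nabla\eta+\dots$ we get
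\[
b_\tau\circ Y-Y_t=\tfrac12[\vartheta,\dot\vartheta](t/\tau)+O(\tau^{1/2})
\]
in every $C^j(\mathcal T)$. So the pulled-back one-form $\widetilde M=Y^*M$ solves
\[
\widetilde M_t-\nu\Delta\widetilde M+L_{\frac12[\vartheta,\dot\vartheta](t/\tau)}\widetilde M=\tau^{1/2}D_\tau\widetilde M,
\]
where $D_\tau$ has order two and coefficients bounded in every $C^j(\mathcal T)$. For small $\tau$ the right side is absorbed in the $H^r$ energy estimates, $-1\le r\le3$. These give the bounds, since $L^{3/2}\subset H^{-1/2}$. Convergence follows from compactness and the weak convergence of the coefficients.

For the second equation take $t'=0$. Let $a\in\mathcal D$. The operator $a\cdot\nabla$ maps $\HH^2$ to $H^1_0\subset\HH^1$, and $\HH^1$ to $L^2$. It is skew-symmetric on $\HH^2$, because these functions are constant on each wall and $a$ has zero net flux there. Hence it also maps $L^2$ to $\HH^{-1}$. We claim that, for $2\le r\le5/2$,
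\begin{equation}\label{duh}
|\varphi(t)-e^{-tA}\varphi(0)|_r\le C\int_0^t(t-\sigma)^{-(r+1)/4}|\varphi(\sigma)|_2\,d\sigma .
\end{equation}
Split the Duhamel integral into periods. Where $t-\sigma\le2\tau$, the integrand is at most $C\tau^{-1/2}(t-\sigma)^{-(r-1)/4}|\varphi(\sigma)|_2$, which suffices. On a period $I$ at distance at least $\tau$ from $t$, the field $b_\tau$ has mean zero. So the integral over $I$ equals
\[
\frac1\tau\int_I\int_I\Big(e^{-(t-\sigma)A}b_\tau(\sigma)\cdot\nabla\varphi(\sigma)-e^{-(t-\sigma')A}b_\tau(\sigma)\cdot\nabla\varphi(\sigma')\Big)d\sigma\,d\sigma' .
\]
The difference of the two semigroups has norm at most $C\tau^{1/2}(t-\sigma)^{-(r+1)/4}$ from $\HH^1$ to $\HH^r$. The operator $e^{-(t-\sigma')A}b_\tau\cdot\nabla$ has norm at most $C\tau^{-1/2}(t-\sigma)^{-(r+1)/4}$ from $L^2$ to $\HH^r$. Finally, the equation gives
\[
\|\varphi(\sigma)-\varphi(\sigma')\|_2\le C\tau^{1/2}|\varphi(\min(\sigma,\sigma'))|_2+C\tau^{-1/2}\int_I|\varphi|_2 .
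\]
These three bounds prove \eqref{duh}.

The case $r=2$ and the singular Gronwall lemma \cite{Henry} give the asserted bounds. For a datum in $\HH^2$, the case $r=5/2$ confines $\varphi(t)$ to a compact subset of $\HH^2$. Then \eqref{duh}, started at any time, gives equicontinuity.

To identify the limit, let $\chi$ be smooth and constant near each wall; such functions are dense in $\HH^2$. With $\chi_\tau=\chi-\eta\cdot\nabla\chi$,
\[
\tfrac d{dt}(\varphi,\chi_\tau)+d(\Delta\varphi,\Delta\chi_\tau)=-\big(\varphi,\dot\vartheta\cdot\nabla(\vartheta\cdot\nabla\chi)\big).
\]
The mean of $-\dot\vartheta\cdot\nabla(\vartheta\cdot\nabla\chi)$ is $c\cdot\nabla\chi$. So every limit is the unique solution with drift $c$.
\end{proof}

By Lemmas \ref{dense} and \ref{vol}, we may replace $b$ on $[t_1,t_3]$ by a step function with values $a_0+c$, and keep \eqref{goal}. A partition of unity lets us use a fixed finite set of fields, with coefficients continuous in $s$. On each step we replace $c$ by $b_\tau$ and write \eqref{rel} with the evolution operators of Lemma \ref{aver}. The remaining terms are locally Lipschitz from $H^1\times\HH^2$ to $L^{3/2}\times L^2$, so \eqref{V} holds uniformly in $\tau$. The Duhamel integrals of a fixed source converge, as one sees by approximating it in $L^{10}(L^{3/2}\times L^2)$ by sources with values in $H^1\times\HH^2$. Lemma \ref{vol}, applied on the successive steps, gives \eqref{goal} for small $\tau$. From now on $b(t)\in\mathcal P$ for all $t$, so \eqref{mom} holds.

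\medskip
\noindent\textbf{3. Return to a finite wall flux.} Keep $b$ and $f$ fixed. Let $\Phi_\Lambda$ be the integral map of \eqref{rel} on $[0,t_3]$ for the unknown $(M,\varphi-z_\Lambda)$, and let $X$ be the fixed point of $\Phi_\infty$ just constructed. By Lemma \ref{lin} and dominated convergence, $\Phi_\Lambda X\to X$. Here the boundary source is $q[v]\cdot\nabla_xz_\Lambda$, which tends to zero. By Lemma \ref{vol}, \eqref{goal} holds for some finite $\Lambda$, which we fix. Since $A_\Lambda$ is a lower order perturbation of $A_0$, we have $\varphi\in C(H^2_N)$. The pair $(v|_\OO,\varphi)$ solves \eqref{mom} and
\begin{equation}\label{flux}
\varphi_t+A_0\varphi+v\cdot\nabla\varphi+\gamma^*(q\cdot\nabla_x\varphi)=N(\varphi),\qquad q=\Lambda 1_{(0,t_3)}\,\omega+q[v].
\end{equation}

We prolong this solution so that it ends with no slip. Choose a short time during which the uncontrolled solutions issued from $(u_s,\varphi_s)$ stay within $\delta/4$ of their data. Let $v'$ be the stationary Stokes flow with the trace of $PM(t_3)$, so that $\|v'\|_{H^1}\le C\delta'$. After $t_3$ we seek
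\[
v=\chi(t)v'+w,\qquad w(t)\in V,\qquad w(t_3)=PM(t_3)-v',
\]
where $\chi$ decreases smoothly from one to zero during the first half of that time. The Stokes semigroup has norm $O(t^{-3/4})$ from $L^{3/2}$ to $V$. So Lemma \ref{vol} applies to $(w,\varphi)\in C(\mathbf X)$ as $\delta'\to0$, the limit being the uncontrolled solution. We fix $\delta'$ so that the final state is within $\delta/2$ of $(u_s,\varphi_s)$.

We relabel the whole time interval as $[0,T]$, with $T<\delta$. We now have a solution $v\in L^\infty(H^1)$, $\varphi\in C(H^2_N)$ of \eqref{mom} and \eqref{flux}. It starts at $(u_o,\varphi_o)$, and it is an uncontrolled solution of \eqref{sys} near both ends.

\medskip
\noindent\textbf{4. Replacement of the flux by streamwise wall motion.}

\begin{lemma}\label{layers}
Given $\delta_0,q_0>0$, there is $C_0$ with the following property. Let $\bar v$ be a smooth solenoidal field on $(0,T)\times\overline\OO$. Let $\bar q$ be a smooth horizontal field on $(0,T)\times\Gamma$, with $|\bar q|\le q_0$ and $\dv_x\bar q=\bar v\cdot\mathbf n$. Suppose that $\bar q$ and $\gamma\bar v$ have compact time support in an open interval $I\Subset(0,T)$. Then there are smooth solenoidal fields $B_n$, with time support in $I$, such that
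\begin{itemize}
\item[(a)] the trace of $\bar v+B_n$ is parallel to $e_1$;
\item[(b)] $\NN(\bar v+B_n)-\NN(\bar v)\to0$ in $L^\infty(V')$;
\item[(c)] $\min(y,1-y)|B_n|\le\delta_0$ and $\int_0^1\sup_{t,x}|B_n|\,dy\le C_0$;
\item[(d)] $B_n(t)\to\gamma^*\bar q(t)$ weakly as measures on $\overline\OO$, for each $t$.
\end{itemize}
\end{lemma}
\begin{proof}
We add finitely many layers, each much thinner than the previous one. We describe them at $y=0$; the other wall is treated by reflection. In Steps II and III, $\bar v$ denotes the smooth field constructed so far.

\noindent\textbf{Step I. Profiles.} Fix a horizontal unit vector $\ell$ and a speed $c$. For large $K$ with $K\ell\in\mathbb Z^2$, put
\[
\theta=K\ell\cdot x-cK^2t,\qquad Y=Ky,\qquad \nabla_f=(\ell\partial_\theta,\partial_Y).
\]
Let $\av\cdot$ be the mean in $\theta$. Consider, on $\TT\times(0,\infty)$, the cell problem
\begin{equation}\label{cell}
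-c\partial_\theta W-\nu\Delta_fW+\nabla_f\Pi=R,\qquad\nabla_f\cdot W=0,\qquad W_3|_{Y=0}=0 .
\end{equation}
For a small $\sigma>0$, it has a solution $W=\mathcal SR$ whose trace is independent of $\theta$, with $\mathcal S$ bounded from $e^{-\sigma Y}H^j$ to $e^{-\sigma Y}H^{j+2}$ for every $j\geq0$, and with a pressure of the same decay. Indeed, the mean part is given by $\av{W_3}=0$, $-\nu\av{W_h}''=\av{R_h}$ and $\av\Pi'=\av{R_3}$, integrated from infinity. The part of mean zero solves a Dirichlet problem which is coercive by Poincar\'e's inequality in $\theta$. A small exponential weight is a small perturbation of that problem, and elliptic regularity gives all $j$.

A \emph{profile} is a smooth function of $(t,x,\theta,Y)$ with this decay in all its derivatives. Let $W$ be a profile satisfying the last two conditions of \eqref{cell}. Then
\[
\int_0^\infty W_h\,dY=Q+\ell^\perp\partial_\theta\Xi,\qquad \av\Xi=0,
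\]
where $Q=Q(t,x)$ is called the flux of $W$. With $\nabla_x^\perp$ taken at fixed $\theta$, set
\[
\Phi=-\zeta(y)\Big(K^{-1}\int_Y^\infty W_h\,dY+K^{-2}(1+Y)e^{-Y}\nabla_x^\perp\Xi\Big),\qquad\mathcal IW=(\partial_y\Phi,-\dv_x\Phi).
\]
Here $\zeta=1$ near $0$ and $\zeta=0$ for $y\ge\frac12$, and the derivatives in $\mathcal IW$ are total. The field $\mathcal IW$ is solenoidal. Up to exponentially small terms, it equals $W+K^{-1}W'+K^{-2}W''$ for profiles $W',W''$. At $y=0$, $\Phi+K^{-1}Q$ is a total skew gradient. So the trace of $\mathcal IW$ is exactly $(W_h|_{Y=0},K^{-1}\dv_xQ)$.

We shall use two remarks. First, by Hardy's inequality, a term $O(K^re^{-\sigma Y/2})$ has norm $O(K^{r-3/2})$ in $V'$. Second, suppose a trace is $K^{-r}$ times a fixed smooth function of zero net flux, with $r\ge\frac13$. Then it can be removed by subtracting $K^{-r}$ times a fixed smooth solenoidal field.

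\noindent\textbf{Step II. A layer carrying a small flux.} Let $\ell\in\{\pm e_1,\pm e_2\}$, $c=15\nu/8$ and $\rho=(5-3i)/4$, so that $\rho^2=1-ic/\nu$. Put
\[
\Psi=\Re\big((e^{-Y}-e^{-\rho Y})e^{i\theta}\big),\qquad W^\circ=(\ell\Psi_Y,-\Psi_\theta).
\]
Then $W^\circ$ solves \eqref{cell} with $R=0$. The implicit function theorem gives a smooth curve $W(a)$, for small real $a$, of solutions of $W=aW^\circ-\mathcal S(W\cdot\nabla_fW)$, with $W_h$ parallel to $\ell$. The mean equation reads $\nu\av{W_h}'=\av{W_3W_h}$. So the flux of $W(a)$ is $\ell$ times
\[
-\frac1\nu\int_0^\infty Y\av{W_3\,\ell\cdot W_h}\,dY=\frac{a^2}{2\nu}\Im\Big(\frac{\rho-1}{(\rho+1)^2}-\frac{\rho}{4(\Re\rho)^2}\Big)+O(a^3)=\frac{a^2}{50\nu}+O(a^3).
\]
We reparametrize the curve smoothly so that the flux is exactly $a^2\ell$. We have $|W(a)|\le C|a|e^{-\sigma Y}$.

Now let $a=a(t,x)$ be smooth and uniformly small, with compact time support in $I$. Expand $\NN(\bar v+K\mathcal IW)-\NN(\bar v)$ modulo gradients, replacing $\bar v$ by its wall value plus $O(Y/K)$. The terms of order $K^3$ cancel, and those of order $K^2$ form a profile $R$. Since $a$ is small, a Neumann series solves
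\[
\widetilde W=-\mathcal S(R+W\cdot\nabla_f\widetilde W+\widetilde W\cdot\nabla_fW).
\]
Take $B=K\mathcal IW+\mathcal I\widetilde W$, and remove the $O(K^{-1})$ normal trace of the second term. The residual is then $O(Ke^{-\sigma Y/2}+K^{-1})$, so it is $O(K^{-1/2})$ in $V'$. Moreover,
\[
B\cdot\mathbf n=-\dv_x(a^2\ell)\ \text{ at }y=0,\qquad B=KW+O(e^{-\sigma Y}+K^{-1}).
\]
As $K\to\infty$, $B$ tends weakly to the measure $a^2\ell$ on the wall.

\noindent\textbf{Step III. A layer changing the spanwise trace.} Let $c=0$ and $\ell=(\frac35,\frac45)$. For a pair $(\Psi,\Theta)$ write
\[
W[\Psi,\Theta]=\big(\ell\Psi_Y-(\ell-e_1/\ell_1)\Theta,\ -\Psi_\theta\big).
\]
The vector $\ell-e_1/\ell_1$ is orthogonal to $\ell$, and the spanwise component is $\ell_2(\Psi_Y-\Theta)$. Let $a(t,x)$ be smooth with compact time support in $I$, of any size. Take $W^{(1)}=aW[\Psi,\Theta]$, where
\[
\Theta=e^{-Y}\cos\theta+e^{-2Y}\cos2\theta,\qquad\Psi=Y\Theta .
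\]
It solves \eqref{cell} with $R=0$, and its trace is parallel to $e_1$. Put
\begin{gather*}
W^{(2)}=-\mathcal S(W^{(1)}\cdot\nabla_fW^{(1)}),\\
W^{(3)}=-\mathcal S(W^{(1)}\cdot\nabla_fW^{(2)}+W^{(2)}\cdot\nabla_fW^{(1)}).
\end{gather*}
By parity $\av{W^{(1)}_3W^{(1)}_h}=0$, so $W^{(2)}$ has zero mean and zero trace. It equals $a^2\nu^{-1}W[\widehat\Psi,\widehat\Theta]$, where
\[
\Delta_f^2\widehat\Psi=(\Psi_Y\partial_\theta-\Psi_\theta\partial_Y)\Delta_f\Psi,\qquad\Delta_f\widehat\Theta=(\Psi_Y\partial_\theta-\Psi_\theta\partial_Y)\Theta,
\]
and $\widehat\Psi=\widehat\Psi_Y=\widehat\Theta=0$ at $Y=0$. The coefficients of $\sin\theta$ in the two right sides are $(3-4Y)e^{-3Y}$ and $-\frac12e^{-3Y}$. Those of $\sin2\theta$ are $e^{-2Y}$ and $-\frac12e^{-2Y}$. Hence the coefficients of $\sin j\theta$ in the solutions are
\begin{align*}
\widehat\Psi_1&=\tfrac1{64}\big((3-2Y)e^{-Y}-(3+4Y)e^{-3Y}\big),&\widehat\Theta_1&=\tfrac1{16}(e^{-Y}-e^{-3Y}),\\
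\widehat\Psi_2&=\tfrac1{32}Y^2e^{-2Y},&\widehat\Theta_2&=\tfrac18Ye^{-2Y}.
\end{align*}
By the mean equation, the spanwise trace of $W^{(3)}$ is
\begin{align*}
-\frac1\nu\int_0^\infty\av{W_3^{(1)}W_2^{(2)}+W_3^{(2)}W_2^{(1)}}\,dY
&=-\frac{\ell_2a^3}{\nu^2}\sum_{j=1}^2\frac j2\int_0^\infty Ye^{-jY}(\widehat\Psi_j'+j\widehat\Psi_j-\widehat\Theta_j)\,dY\\
&=\frac{\ell_2a^3}{\nu^2}\Big(\frac7{1024}+\frac1{512}\Big)=:c_*a^3,\qquad c_*>0 .
\end{align*}

Take $B=\sum_{j=1}^4K^{1-j/3}\mathcal IW^{(j)}$. In the residual, the orders $K^{8/3}$, $K^{7/3}$ and $K^2$ cancel by construction. The terms of order $K^{5/3}$ which do not involve $W^{(4)}$ form a profile $R$, and we set $W^{(4)}=-\mathcal SR$. By the second remark of Step I, we remove the normal traces and the trace of $K^{-1/3}W^{(4)}$. The residual is then $O(K^{4/3}e^{-\sigma Y/2}+K^{-1/3})$, so it is $O(K^{-1/6})$ in $V'$. The layer has normal trace zero and spanwise trace exactly $c_*a^3$. Its contribution to both quantities in (c) is $O(K^{-1/3})$.

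\noindent\textbf{Step IV. Summation.} Let $\chi\in C_c^\infty(I;[0,1])$ equal one on the time supports of the data. On each wall, and for $i=1,2$, write $\bar q_i=n_0(a_+^2-a_-^2)$ with
\[
a_+=\chi\sqrt{(2q_0+\bar q_i)/n_0},\qquad a_-=\chi\sqrt{2q_0/n_0}.
\]
For each sign add $n_0$ layers of Step II, with amplitude $a_\pm$ and $\ell=\pm e_i$. Together these $8n_0$ layers cancel the normal trace of $\bar v$ and carry the flux $\bar q$. Choose their frequencies successively, with $K_{j+1}\ge2K_j$, and so large that all the errors are as small as desired. Since $\sum_jK_jye^{-\sigma K_jy}\le C$, the leading terms contribute at most $C\sqrt{q_0/n_0}$ to the first quantity in (c). They contribute at most $C\sqrt{q_0n_0}$ to the second. So $n_0$ and $C_0$ can be fixed in terms of $\delta_0$ and $q_0$ alone.

The resulting field has a smooth spanwise trace $c_*r$, supported where $\chi\ne0$ or on the boundary of that set. Take $\tilde\chi\in C_c^\infty(I)$ equal to one on the support of $\chi$, and a constant $r_0>\sup|r|$. On each wall add two layers of Step III, with amplitudes $\tilde\chi(r_0-r)^{1/3}$ and $-\tilde\chi r_0^{1/3}$. They cancel this trace, and for large frequencies they preserve (b), (c) and (d).
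\end{proof}

We return to the solution $(v,\varphi)$ of part 3. By \eqref{mom}, $v_t\in L^\infty(V')$. Mollify $v$ in time, approximate it in space by smooth solenoidal fields with zero net wall fluxes, and join the result to $v$ by a fixed cutoff inside the two uncontrolled intervals. Mollify also the indicator function in \eqref{flux}. We obtain pairs $(\bar v_n,\bar q_n)$ as in Lemma \ref{layers}, with a common $I$ and a common $q_0$. The fields $\bar v_n$ equal $v$ outside $I$ and are bounded in $L^\infty(H^1)$, and
\[
\bar v_n\to v\text{ in }L^{10}(H^1),\quad\NN(\bar v_n)\to\NN(v)\text{ in }L^{10}(V'),\quad\bar q_n\to q\text{ in }L^{10}(L^\infty(\Gamma)).
\]
Lemma \ref{layers} and a diagonal choice give fields $B_n$ which satisfy (a) and (c), and for which
\begin{equation}\label{last}
\begin{gathered}
r_n:=\NN(v)-\NN(\bar v_n+B_n)\to0\ \text{ in }L^{10}(V'),\\
B_n\cdot\nabla\varphi\to\gamma^*(q\cdot\nabla_x\varphi)\ \text{ in }L^{10}((H^1)').
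\end{gathered}
\end{equation}
For the second limit, note that by (c) the operators $B_n\cdot\nabla$ are uniformly bounded from $H^2$ to $L^1_yL^2_x\subset(H^{3/4})'$. This space embeds compactly in $(H^1)'$, and (d) identifies the limit.

We seek the true solution in the form $(\bar v_n+B_n+w,\tilde\varphi)$, with $w(0)=0$ and $\tilde\varphi(0)=\varphi_o$. The equations are
\begin{align*}
w_t-\nu\Delta w+\dv(B_n\otimes w+w\otimes B_n)&=r_n-\dv(\bar v_n\otimes w+w\otimes\bar v_n+w\otimes w)\\
&\quad-\varepsilon\kappa\dv(\nabla\tilde\varphi\otimes\nabla\tilde\varphi-\nabla\varphi\otimes\nabla\varphi)\quad\text{in }V',\\
\tilde\varphi_t+A_0\tilde\varphi&=N(\tilde\varphi)-(\bar v_n+B_n+w)\cdot\nabla\tilde\varphi .
\end{align*}
The Stokes operator on the Hilbert space $V'$ has maximal $L^{10}$ regularity \cite{dS}. By Hardy's inequality, $\|B_n\otimes w\|_2\le C\delta_0\|\nabla w\|_2$. So, for $\delta_0$ small in terms of $\nu$ only, the left side of the first equation has a uniformly bounded inverse from $L^{10}(V')$ to
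\[
L^{10}(V)\cap W^{1,10}(V')\subset C\big((V',V)_{9/10,10}\big)\subset C(H^{3/4})\subset C(L^4).
\]
The right sides are locally Lipschitz from $L^4\times H^2_N$ to $V'\times(H^1)'$, uniformly in $n$. The semigroup $e^{-tA_0}$ has norm $O(t^{-3/4})$ from $(H^1)'$ to $H^2$. Thus \eqref{V} holds with $E=L^4\times H^2_N$. By \eqref{last} and Lemma \ref{vol}, a solution exists for large $n$, with $\tilde\varphi\to\varphi$ in $C(H^2)$ and $w\to0$ in $C(L^4)$, hence also in $L^{10}(V)$.

By (a), the velocity has trace $ge_1$ with $g\in C_c^\infty((0,T)\times\Gamma)$. By uniqueness, our solution coincides with the maximal strong solution for this control. The bound in $L^\infty(L^4\times H^2)$ gives $\tilde\varphi\in L^2(H^4)$ and a capillary force in $L^2(L^2)$. Serrin's criterion then shows that the solution is strong on $[0,T]$. On the fixed final interval after $I$, both this solution and $(v,\varphi)$ are uncontrolled, and they are close in $\mathbf X$ at some time. By continuous dependence they differ by less than $\delta/2$ at time $T$, for large $n$. This proves Theorem \ref{t2}. $\hfill\Box$

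\section{Stabilization of the layered flows}

All concentrations in this section have mean $m$. We shall use an elementary fact:
\begin{equation}\label{ball}
\text{if $\varphi$ is nonconstant, then $m+\psi\prec\varphi$ whenever $\textstyle\int\psi=0$ and $\|\psi\|_\infty$ is small.}
\end{equation}
Indeed, averaging $\varphi$ over $\{\varphi>m\}$ and over its complement gives a function with two values $m_-<m<m_+$. By convexity, this function majorizes every function of mean $m$ with values in $[m_-,m_+]$.

The linearization of the uncontrolled system at $X_*$ is a lower order perturbation of the Stokes operator and $A_0$. It generates an analytic semigroup, with compact resolvent, on the $L^2$ space of solenoidal tangent velocities and mean-zero concentrations. Let $\eta>0$ be such that no eigenvalue has real part $-\eta$. Let $P_+$ be the spectral projection for $\Re\lambda>-\eta$, of finite rank $k$, and let $P_-=I-P_+$. The nonlinear terms are smooth from $\mathbf X$ to $L^{3/2}\times L^2$. The Lyapunov--Perron construction \cite[Section 5.2]{Henry}, with the weight $e^{\eta t}$, gives a local manifold in $\mathbf X$:
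\[
\mathcal W_\eta=\{X:\mathcal F(X)=0\},\qquad\mathcal F(X)=P_+(X-X_*)-h\big(P_-(X-X_*)\big).
\]
Here $h$ is $C^1$, $h(0)=0$ and $h'(0)=0$. A state near $X_*$ belongs to $\mathcal W_\eta$ exactly when its uncontrolled solution is global and $e^{\eta t}\|X(t)-X_*\|_{\mathbf X}$ stays small.

\begin{lemma}\label{hit}
There is a neighbourhood of $X_*$ with the following property. Let $X_1=(u_1,\varphi_1)\in\mathcal W_\eta$ belong to it, with $\varphi_1\in\HH^2$. Let $X=(u,\varphi)\in\mathbf X$, with $\varphi$ nonconstant and $\varphi_1\prec m+(1-\delta)(\varphi-m)$ for some $\delta\in(0,1)$. Then, for any $T>0$, every state sufficiently close to $X$ can be steered exactly onto $\mathcal W_\eta$ in time less than $T$.
\end{lemma}
\begin{proof}
The projection $P_+$ is continuous in $L^2$. So there are smooth, compactly supported pairs $\xi_1,\dots,\xi_k$, with solenoidal velocity and mean-zero concentration, whose projections form a basis of its range. Put $X(s)=X_1+\sum s_i\xi_i$. If $X_1$ is near $X_*$, the map $s\mapsto\mathcal F(X(s))$ vanishes at $0$ and has invertible derivative there. It therefore has nonzero degree on a small closed ball $S\subset\mathbb R^k$.

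Write $\varphi_1=(1-\delta)D\varphi+\delta m$, with $D$ doubly stochastic. The concentration of $X(s)$ has the form $(1-\delta)D\varphi+\delta(m+\psi_s/\delta)$. By \eqref{ball} and convexity, it is majorized by $\varphi$ if $S$ is small. Theorem \ref{t2} gives a continuous family of controls whose endpoints $E(s)$, starting from $X$, are uniformly as close as we wish to $X(s)$. With the same controls, this remains true from initial states near $X$. So $\mathcal F\circ E$ has nonzero degree, and it vanishes at some $s$.
\end{proof}

\noindent\textit{\textbf{Proof of Theorem \ref{t1}.}} In case (ii), increase $\eta$ slightly if necessary, and apply Lemma \ref{hit} with $X_1=X_*$ and $X=(u_o,\varphi_o)$.

We turn to case (i). The phase portrait of \eqref{eq} shows that $\varphi_*$ consists of $n\ge1$ half periods of an orbit around the origin. Extended by even reflection, it is even about the points $j/n$ and odd about the points $(j+\frac12)/n$. In particular $m=0$. Let $\mathcal Y\subset\HH^2$ be the space of functions of $y$ with these symmetries, and let $J=(0,\frac1{2n})$.

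The one-dimensional Cahn--Hilliard flow preserves $\mathcal Y$, and its solutions $\psi$ give uncontrolled solutions $(Ue_1,\psi)$ of \eqref{sys}. This flow is global and continuous in $H^1$, and its orbits are precompact in $H^2$ for $t\ge1$. Off equilibria it strictly decreases
\[
\Upsilon(\psi)=\int_0^1\Big(\frac\varepsilon2\psi'^2+\alpha F(\psi)\Big)dy .
\]
An equilibrium in $\mathcal Y$ has zero chemical potential, by oddness. The period of the orbits of \eqref{eq} is bounded below and strictly increases with the amplitude \cite{CI}. So $\mathcal Y$ contains finitely many equilibria, and all of them except $0$ and $\pm\varphi_*$ change sign in $J$.

\noindent\textbf{Step I. The state $X_*$ can be approached.} Let $\mathcal R$ be the set of $\psi\in\mathcal Y$ such that $(Ue_1,\psi)$ lies in the closure, in $\mathbf X$, of the states reachable from $(u_o,\varphi_o)$. This set is closed. By continuous dependence, it is invariant under the one-dimensional flow. By Theorem \ref{t2} and continuous dependence, it contains every element of $\mathcal Y$ majorized by one of its members.

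By \eqref{ball} and Theorem \ref{t2}, $r\varphi_*\in\mathcal R$ for small $r>0$. Multiplying \eqref{eq} by $\varphi_*$, we find
\[
\Upsilon(r\varphi_*)-\Upsilon(0)=\alpha\Big(\frac{r^4}4-\frac{r^2}2\Big)\int_0^1\varphi_*^4\,dy<0 .
\]
So $\mathcal R$ contains an equilibrium of energy less than $\Upsilon(0)$. Let $\psi$ be an equilibrium of least energy in $\mathcal R$.

Suppose that $\psi$ changes sign in $J$. Then $\tilde\psi=|\psi|\operatorname{sgn}\varphi_*\in H^1$ has the same symmetries, distribution and energy as $\psi$. It has a corner, so it is not an equilibrium, and the flow strictly lowers its energy. Its mollifications are majorized by $\psi$, hence belong to $\mathcal R$, and they tend to $\tilde\psi$ in $H^1$. The flow from one of them therefore leads to an equilibrium in $\mathcal R$ of energy less than $\Upsilon(\psi)$, a contradiction. Hence $\psi=\pm\varphi_*$. Since $\varphi_*$ and $-\varphi_*$ have the same distribution, $\varphi_*\in\mathcal R$.

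\noindent\textbf{Step II. The stable manifold can be reached.} Consider $-\varepsilon\partial_y^2+\alpha(\varphi_*^2-1)$ on $J$, with the Neumann condition at $0$ and the Dirichlet condition at $\frac1{2n}$. It annihilates $\varphi_*$, which has one sign in $J$, so it is nonnegative. Adding $2\alpha\varphi_*^2$, we see that the second variation of $\Upsilon$ at $\varphi_*$ is positive definite on $\mathcal Y$. Hence $\varphi_*$ is exponentially stable for the flow in $\mathcal Y$.

Take an admissible $\eta$ smaller than this decay rate. Then $X_1=(Ue_1,(1-\delta)\varphi_*)$ belongs to $\mathcal W_\eta$ for small $\delta>0$. By Lemma \ref{hit} with $X=X_*$, every state near $X_*$ can be steered onto $\mathcal W_\eta$. By Step I, such a state is reachable from $(u_o,\varphi_o)$. We concatenate the two controls and then set $g=0$. The solution is global and converges to $X_*$ at the rate $\eta$. $\hfill\Box$

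\end{document}
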